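# INDEPENDENCE ON NEGATED HYPOTHESES AND THE LIMITS OF MULTIPLE UPDATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The updating method of Duda, Hart, and Nilsson [1] treats items of evidence as independent given a hypothesis and also given its negation. Johnson [4] proved that if both assumptions are made for each of three or more exclusive, exhaustive hypotheses, then no hypothesis is updated by more than one item. One assumption must go, and he recommended keeping the first. We ask what can be learned if only the second is kept, for three or more such hypotheses of positive probability. Every item can then update every hypothesis, but two limits remain. First, any number of yes-or-no items together carry at most one bit of information about the hypotheses, and among any three hypotheses there is one that they cannot raise above probability $(\sqrt5-1)/2$. Second, for items with any finite numbers of values, there is one fixed item that identifies a hypothesis by itself whenever the evidence raises that hypothesis above probability $2\sqrt2-2$. None of these three constants can be lowered. It follows that the best single item errs at most $3+2\sqrt2$ times as often as all the items together.

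## BACKGROUND

Duda, Hart, and Nilsson [1] obtain the posterior odds on a hypothesis $H$ by multiplying the prior odds by one likelihood ratio for each evidence proposition $E_j$. To justify the product, they take the $E_j$ to be independent given $H$ and independent given $\overline H$. Pednault, Zucker, and Muresan [2] argued that these assumptions, imposed on three or more exclusive and exhaustive hypotheses, make the evidence irrelevant. Glymour [3] found a counterexample. Johnson [4] then established the correct statement: for each hypothesis, at most one of the $E_j$ changes its probability.

Johnson observed that multiple updating therefore requires giving up one of the two assumptions. He gave a physical argument for retaining independence given each hypothesis. That choice leads to the naive Bayes model, in which weak items of evidence can accumulate until the true hypothesis is nearly certain. His theorem uses both assumptions, and so it says nothing about the other choice.

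The other choice has since appeared in practice. The complement naive Bayes classifier of Rennie *et al.* [5] and the negation naive Bayes classifier of Komiya *et al.* [6] fit an independence model to the complement of each class. Little seems to be known about the distributions for which all these complement models are true at once. A recent lemma [7, Lemma S6.6] excludes one configuration. In our terms, it says that with three propositions there cannot be one hypothesis forcing all three to be true and another forcing all three to be false. We know of no earlier general bound on what the evidence can reveal.

The examples in the next section show that Johnson's conclusion fails when independence is assumed only on the negations. The two sections after it prove what survives. Propositions, however many, are subject to the same bound on information as a single proposition. For arbitrary finite-valued items, one item determines every sufficiently confident conclusion. The latter result resembles the dictator theorem of Friedgut, Kalai, and Naor [8], but does not use it.

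Our assumptions are as follows. The hypotheses $H_1,\dots,H_n$ satisfy

$$n>2,\qquad P(H_i)>0,\qquad \sum_i P(H_i)=1,\qquad P(H_iH_k)=0\quad(i\ne k). \tag{1}$$

The items of evidence are random variables $X_1,\dots,X_m$, each with finitely many values. Values of probability zero are discarded. A proposition $E_j$ is an item whose possible values are true and false. A *pattern* $x=(x_1,\dots,x_m)$ is a choice of one value for each item, and we also write $x$ for the event that these values occur. The two independence assumptions are

$$P(x\mid H_i)=\prod_j P(x_j\mid H_i), \tag{2}$$

$$P(x\mid \overline H_i)=\prod_j P(x_j\mid \overline H_i), \tag{3}$$

for all $i$ and $x$. We assume (1) and (3), and never (2).

Put $q_i(x)=P(x\overline H_i)$. Assumption (3) is equivalent to a factorization

$$q_i(x)=\prod_j q_{ij}(x_j),\qquad q_{ij}\ge0. \tag{4}$$

Since $\sum_k q_k(x)=(n-1)P(x)$, the whole distribution is recovered from

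$$P(xH_i)=\frac1{n-1}\sum_k q_k(x)-q_i(x). \tag{5}$$

Conversely, take any functions of the form (4) for which the right side of (5) is nonnegative and, for each $i$, not identically zero. Summing (5) over all hypotheses but $H_k$ returns $q_k$. So, after a common normalization, (5) defines a distribution satisfying (1) and (3).

## EXAMPLES

*Example 1.* Fix any $n>2$, any $m$, and any positive prior probabilities. Let $q_i$ be $P(\overline H_i)$ times the law of independent propositions $E_j$ with probabilities $p_{ij}$. If every $p_{ij}$ is $1/2$, the right side of (5) is $2^{-m}P(H_i)>0$. Hence all $p_{ij}$ sufficiently near $1/2$ give a distribution satisfying (1) and (3), with the chosen priors and with $P(E_j\mid\overline H_i)=p_{ij}$.

The probability $P(E_j)$ is an average of $p_{1j},\dots,p_{nj}$ with fixed positive weights. For almost every choice it differs from each of them, and then every proposition updates every hypothesis. The example also shows that (3) leaves $n-1+nm$ parameters free, just as (2) does.

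*Example 2.* Weak items can also add up to a strong one. Take $n=3$ and $m\ge3$, and define $p$ by $(1-p)^m=1/3$. Let $Q$ be the law of $m$ independent propositions, each true with probability $p$, and let $o$ be the pattern in which all are false. Define the distribution by this table.

| | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|
| $P(oH_i)$ | $0$ | $1/4$ | $1/4$ |
| $P(xH_i)$, $x\ne o$ | $\frac34Q(x)$ | $0$ | $0$ |

Here $q_2=q_3=\frac34Q$ and $q_1$ is concentrated on $o$, so (4) holds. The evidence reveals whether $H_1$ is true and reveals nothing else. As $P(H_1)=1/2$, it carries exactly one bit.

The best guess from all the evidence is wrong with probability $1/4$. From a single proposition, the best guess is always $H_1$, because $p<1/3$ gives $P(\overline E_jH_1)=\frac12-\frac34p>\frac14$. That guess is wrong with probability $1/2$.

*Example 3.* Suppose we want every hypothesis to become as probable as possible on some pattern. When $n$ is even, one proposition that splits equally likely hypotheses into two halves raises each to $2/n$. When $n=2l+1$, let $\lambda$ be the positive root of

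$$l^2\lambda^2=1-\lambda, \tag{6}$$

and put $\mu=1-l\lambda>0$. Take two propositions, give each of the four patterns probability $1/4$, and assign the following posterior probabilities. The second group of hypotheses is empty when $n=3$.

| | each of $H_1,\dots,H_l$ | each of $H_{l+1},\dots,H_{2l-1}$ | $H_{2l}$ | $H_{2l+1}$ |
|---|---|---|---|---|
| $E_1E_2$ | $0$ | $\lambda$ | $\lambda$ | $\mu$ |
| $E_1\overline E_2$ | $\lambda$ | $0$ | $\mu$ | $0$ |
| $\overline E_1E_2$ | $0$ | $\lambda$ | $\mu$ | $\lambda$ |
| $\overline E_1\overline E_2$ | $\lambda$ | $0$ | $0$ | $\mu$ |

In each row the posteriors sum to 1. For a column with entries $e_1,\dots,e_4$, condition (4) says that $(1-e_1)(1-e_4)=(1-e_2)(1-e_3)$. This is immediate in the first two columns and is (6) in the last two. Every hypothesis reaches $\lambda$. For $n=3$ that level is $(\sqrt5-1)/2$.

*Example 4.* Finally, confidence can be built up gradually in either of two directions. Put

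$$\tau=\ln(1+\sqrt2),\qquad\text{so that}\qquad \sinh\tau=1,\quad\cosh\tau=\sqrt2 .$$

Take $n=3$. If $N$ of the $m$ propositions are true, let $t=\tau(2N/m-1)$, and set $q_1=Ce^t$, $q_2=Ce^{-t}$, $q_3=2C$, with $C$ a normalizing constant. These functions have the form (4), and (5) gives

$$P(xH_1)=C(1-\sinh t),\qquad P(xH_2)=C(1+\sinh t),\qquad P(xH_3)=C(\cosh t-1).$$

All three are nonnegative. When every proposition is true, $H_2$ has posterior probability $2/(1+\sqrt2)=2\sqrt2-2$. When only $E_j$ is true, the posterior probability of $H_1$ tends to the same number as $m\to\infty$. Since $E_j$ is true in both cases, and $j$ is arbitrary, no single proposition tells these two confident conclusions apart.

We now show that the levels reached in Examples 2, 3, and 4 cannot be exceeded.

## IMPOSSIBILITY OF LEARNING MORE THAN ONE BIT FROM PROPOSITIONS

*Lemma 1.* Under (1) and (3), every pattern has positive probability.

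*Proof.* Fix a pattern $x$. Suppose inductively that $F=\{X_1=x_1,\dots,X_{j-1}=x_{j-1}\}$ has positive probability, and let $G=\{X_j=x_j\}$. Choose $a,b$ with $P(FH_a)>0$ and $P(GH_b)>0$. Since $n>2$, there is an index $c$ different from both. Then

$$P(FG\mid\overline H_c)=P(F\mid\overline H_c)\,P(G\mid\overline H_c)>0. \qquad\blacksquare$$

We may therefore define

$$s_i(x)=P(H_i\mid x)=1-\frac{q_i(x)}{P(x)},\qquad M_i=\max_x s_i(x).$$

A posterior based on only some of the items is an average of values of $s_i$, so it too is at most $M_i$.

*Theorem 1.* Assume (1) and (3), and suppose each item has at most $K$ values. There are patterns $y^1,\dots,y^K$, the same for all hypotheses, such that

$$1-M_i\ \ge\ \prod_{k=1}^K\bigl(1-s_i(y^k)\bigr)\qquad(i=1,\dots,n). \tag{7}$$

Consequently, whatever the number of items:

(a) $M_1+\dots+M_n\le K$;

(b) the mutual information between the hypothesis and the whole of the evidence is at most $\log_2K$ bits;

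(c) no rule guesses the true hypothesis from the evidence with probability greater than $\sqrt{K\max_iP(H_i)}$.

*Proof.* For each item, fix a list of length $K$ containing all its values, with repetitions if necessary. Call a sequence of patterns $(x^1,\dots,x^K)$ a *deal* if, for every $j$, the entries $x^1_j,\dots,x^K_j$ are a rearrangement of the $j$th list. For propositions, a deal consists of a pattern and its opposite. Every pattern belongs to some deal.

By (4), the product $c_i=\prod_kq_i(x^k)$ is the same for all deals. Choose a deal $(y^1,\dots,y^K)$ that maximizes $\prod_kP(y^k)$. This choice does not involve $i$. For any pattern $x$, take a deal $(x^1,\dots,x^K)$ containing it. Then

$$1-s_i(x)\ \ge\ \prod_k\bigl(1-s_i(x^k)\bigr)=\frac{c_i}{\prod_kP(x^k)}\ \ge\ \frac{c_i}{\prod_kP(y^k)}=\prod_k\bigl(1-s_i(y^k)\bigr).$$

This proves (7). It follows that $M_i\le\sum_ks_i(y^k)$, and summing over $i$ gives (a).

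The logarithm of $\sum_iM_i$ is the maximal leakage from the evidence to the hypothesis, which is known to bound the mutual information [9]. Directly, Jensen's inequality gives

$$\sum_{x,i}P(xH_i)\log_2\frac{s_i(x)}{P(H_i)}\le\sum_iP(H_i)\log_2\frac{M_i}{P(H_i)}\le\log_2\sum_iM_i ,$$

which proves (b). The best guess succeeds with probability $\sum_xP(x)\max_is_i(x)$. The square of this number is at most

$$\sum_xP(x)\sum_is_i(x)^2\le\sum_iM_iP(H_i)\le K\max_iP(H_i),$$

which proves (c). $\blacksquare$

For propositions, Example 2 gives equality in (a) and (b). For any $K\le n$, equality holds for a single item that tells which of $K$ equally probable groups contains the true hypothesis.

The product in (7) contains more than the sum in (a). It determines exactly how high a common level several hypotheses can reach.

*Theorem 2.* Assume (1) and (3), and suppose the items are propositions. Among any $k\ge3$ of the hypotheses there is one with $M_i\le\lambda_k$, where

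$$\lambda_k=\frac2k\quad(k\text{ even}),\qquad \lambda_k=\frac{2}{1+\sqrt{1+(k-1)^2}}\quad(k\text{ odd}).$$

For every $k\ge3$ the bound is attained with $n=k$.

*Proof.* For $k=2l+1$, the number $\lambda_k$ is the positive root of (6). Example 3 therefore shows attainment for both parities. For even $k$ the bound follows from Theorem 1(a).

Let $k=2l+1$, and let $\lambda$ be the least of the $k$ numbers $M_i$. Then $0<\lambda\le2/k<1$. For these $k$ hypotheses put $\alpha_i=s_i(y^1)$ and $\beta_i=s_i(y^2)$. By (7),

$$\sum\alpha_i\le1,\qquad\sum\beta_i\le1,\qquad(1-\alpha_i)(1-\beta_i)\le1-\lambda .$$

Decrease $\alpha_i$ and $\beta_i$, keeping them nonnegative, until the last relation is an equality. We can then write

$$\alpha_i=1-(1-\lambda)^{z_i},\qquad\beta_i=1-(1-\lambda)^{1-z_i},\qquad0\le z_i\le1 .$$

Both expressions are concave in $z_i$. If two of the $z_i$ lie strictly between 0 and 1, move them apart, keeping their sum fixed, until one reaches an endpoint. By concavity, neither $\sum\alpha_i$ nor $\sum\beta_i$ increases. After repeating this, we may suppose that $2l$ of the pairs $(\alpha_i,\beta_i)$ are $(\lambda,0)$ or $(0,\lambda)$.

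If $l+1$ of these pairs are alike, then $(l+1)\lambda\le1$, so $l^2\lambda^2\le l\lambda\le1-\lambda$. Otherwise there are $l$ of each kind. The remaining pair then has $1-\alpha_i\ge l\lambda$ and $1-\beta_i\ge l\lambda$, so again $l^2\lambda^2\le1-\lambda$. Hence $\lambda\le\lambda_k$. $\blacksquare$

## EXISTENCE OF A DECIDING ITEM

Theorem 1 says little when the items have many values, and a single such item may of course reveal the true hypothesis. The next theorem does not depend on the numbers of values. Put

$$\theta=2\sqrt2-2=0.828\ldots,\qquad\delta=1-\theta=3-2\sqrt2,$$

and note that $\delta=e^{-2\tau}$ and $(1-\delta)^2=4\delta$. Say that a pattern $x$ *establishes* $H_i$ if $s_i(x)>\theta$.

*Theorem 3.* Under (1) and (3), there is an item $X_j$ such that any two patterns establishing different hypotheses give $X_j$ different values. The statement becomes false if $\theta$ is replaced by any smaller number, even when $n=3$ and the items are propositions.

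Example 4 proves the second assertion. For the first we need a reduction and three lemmas.

We may suppose that all the $q_i$ are positive. To see this, replace each zero value of a factor $q_{ij}$ by a small $\eta>0$. Nothing changes at a pattern where no $q_i$ vanished. If $q_i(x)$ was zero, then every other $q_k(x)$ equals $P(x)>0$ and is unchanged, while $q_i(x)$ becomes a number that tends to zero with $\eta$. For small $\eta$, the right side of (5) is still nonnegative at $x$, and $x$ still establishes $H_i$. After normalization, we have a distribution satisfying (1) and (3) in which the same patterns establish the same hypotheses.

For distinct indices $a,b,c$ we have $q_c(x)\le P(x)\le q_a(x)+q_b(x)$. Permuting the indices gives the triangle inequalities

$$|q_a-q_b|\le q_c\le q_a+q_b . \tag{8}$$

For such a triple, define

$$t=\frac12\ln\frac{q_a}{q_b},\qquad h=\frac{q_c}{2\sqrt{q_aq_b}} .$$

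Then (8) reads

$$|\sinh t|\le h\le\cosh t . \tag{9}$$

By (4), $t$ is a sum and $h$ is a product of functions of single items. Let $r^j_{ab}$ be the maximum minus the minimum of $\frac12\ln(q_{aj}/q_{bj})$, the $j$th term of $t$. Put $r_{ab}=\max_jr^j_{ab}$.

*Lemma 2.* For any patterns $x$ and $y$,

$$2h(x)h(y)\le\cosh\bigl(t(x)+t(y)\bigr)+\cosh r_{ab}.$$

*Proof.* Exchange some corresponding entries of $x$ and $y$, obtaining $x'$ and $y'$. This preserves $h(x)h(y)$ and $t(x)+t(y)$. The difference $t(x')-t(y')$ has the form $\sum_j\pm d_j$, where $|d_j|\le r_{ab}$ and the signs are ours to choose. Give each term in turn the sign opposite to that of the sum so far. Then $|t(x')-t(y')|\le r_{ab}$. By (9),

$$2h(x')h(y')\le2\cosh t(x')\cosh t(y')=\cosh\bigl(t(x')+t(y')\bigr)+\cosh\bigl(t(x')-t(y')\bigr). \qquad\blacksquare$$

*Lemma 3.* Let $x$ establish $H_a$ and let $y$ establish $H_b$. Write $t(x)=-\tau+w$ and $t(y)=\tau+w'$. Then

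$$h(x)>e^{|w|},\qquad h(y)>e^{|w'|},\qquad h(x)h(y)<\cosh r_{ab}.$$

*Proof.* At $x$ we have $q_a<\delta P(x)\le\frac\delta2(q_a+q_b+q_c)$. Division by $\sqrt{q_aq_b}$ gives $e^t<\delta(\cosh t+h)$. If $w\ge0$, it follows that

$$h(x)>e^{\tau+w}-\cosh(\tau-w)\ge e^w(e^\tau-\cosh\tau)=e^w .$$

If $w<0$, then (9) gives

$$h(x)\ge\sinh(\tau+|w|)>e^{|w|}\sinh\tau=e^{|w|}.$$

Interchanging $a$ and $b$ gives the bound for $h(y)$. Thus $\cosh(t(x)+t(y))\le e^{|w|+|w'|}<h(x)h(y)$, and Lemma 2 gives the last inequality. $\blacksquare$

The third lemma says that an item which fails to distinguish even one pair of confident conclusions is weak for all pairs of hypotheses.

*Lemma 4.* Let $x$ establish $H_a$ and let $y$ establish $H_b$, with $a\ne b$. If $x_j=y_j$, then $r^j_{ik}\le\ln(5/3)$ for all $i\ne k$.

*Proof.* For a value $z$ of $X_j$, let $x^z$ and $y^z$ be the patterns obtained by changing the $j$th entry to $z$. Fix any $c\notin\{a,b\}$ and put

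$$u=\frac{q_a(y^z)}{q_c(y^z)},\qquad v=\frac{q_b(x^z)}{q_c(x^z)} .$$

The function $q_a/q_c=(1-s_a)/(1-s_c)$ is less than $\delta/(1-\delta)$ at $x$ and greater than $1-\delta$ at $y$. The ratio of these two values is therefore less than $\delta/(1-\delta)^2=1/4$. By (4), changing the common $j$th entry does not change that ratio. This argument, and the same one with $a$ and $b$ interchanged, give

$$\frac{q_a(x^z)}{q_c(x^z)}\le\frac u4,\qquad\frac{q_b(y^z)}{q_c(y^z)}\le\frac v4 .$$

Applying (8) at $x^z$ and at $y^z$, we find

$$|v-1|\le u/4,\qquad|u-1|\le v/4 .$$

Hence $\max(u,v)\le4/3$, and so $u$ and $v$ both lie in $[2/3,4/3]$. Also $|u-v|\le(u+v)/4$, so $u/v$ lies in $[3/5,5/3]$.

As functions of $z$, the ratios $q_{aj}/q_{cj}$, $q_{bj}/q_{cj}$, and $q_{aj}/q_{bj}$ are proportional to $u$, $v$, and $u/v$. They therefore vary by factors of at most $2$, $2$, and $25/9$. If $d$ is a fourth index, then (8) at $x^z$ gives $|q_d/q_c-1|\le q_a/q_c\le1/3$, so $q_{dj}/q_{cj}$ varies by a factor of at most 2. Since $c$ was arbitrary, every pair of indices has been covered, and every $r^j_{ik}$ is at most $\frac12\ln(25/9)=\ln(5/3)$. $\blacksquare$

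*Proof of Theorem 3.* Let $S$ be the set of indices of the hypotheses that some pattern establishes. If $|S|\le1$, any item will do. Otherwise let $R$ be the largest of the numbers $r^j_{ab}$, over all items $j$ and all distinct $a,b\in S$, and fix an item $j$ at which it is attained.

Suppose that $X_j$ has the same value in two patterns establishing different hypotheses. By Lemma 4,

$$R\le\ln(5/3)<0.6,\qquad\cosh R\le17/15 . \tag{10}$$

First let $|S|\ge3$. Take distinct $a,b,c\in S$ and a pattern $x$ establishing $H_a$. Name $b$ and $c$ so that $s_c(x)\le s_b(x)$. Then $s_c(x)<\delta/2$, and at $x$

$$h^2=\frac{(1-s_c)^2}{4(1-s_a)(1-s_b)}\ge\frac{1-s_c}{4(1-s_a)}>\frac{1-\delta/2}{4\delta}=\frac{5+4\sqrt2}8>\left(\frac{17}{15}\right)^2 .$$

But some pattern $y$ establishes $H_b$, and Lemma 3 gives $h(x)<h(x)h(y)<\cosh R$. This contradicts (10).

Now let $S=\{a,b\}$, so that $r_{ab}=r^j_{ab}=R$, and let $c$ be any third index. By supposition, there are patterns $x$ and $y$ establishing $H_a$ and $H_b$ with $x_j=y_j$. In the notation of Lemma 3,

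$$|w|+|w'|<\ln\cosh R\le R^2/2\le0.3R .$$

In particular $R>0$.

Change the $j$th entry of $x$ to a value minimizing the $j$th term of $t$, and that of $y$ to a value maximizing it. Call the results $x'$ and $y'$. The first change lowers $t$ and the second raises it, by nonnegative amounts that add up to $R$. Hence the quantities $D=t(y')-t(x')$ and $T=t(y')+t(x')$ satisfy

$$D\ge2\tau+0.7R,\qquad|T|\le1.3R .$$

By (9) and Lemma 2,

$$\cosh D-\cosh T=-2\sinh t(x')\sinh t(y')\le2h(x')h(y')\le\cosh T+\cosh R .$$

Therefore

$$\cosh(2\tau+0.7R)\le3\cosh(1.3R). \tag{11}$$

Since $\cosh2\tau=3$ and $\sinh2\tau=2\sqrt2$, convexity shows that the left side of (11) is at least $3+1.4\sqrt2\,R>3+1.9R$. Since $\cosh z\le1+0.6z^2$ for $|z|\le1$, and $R<0.6$, the right side is at most $3+3.042R^2<3+1.9R$. This contradiction completes the proof. $\blacksquare$

*Corollary.* Assume (1) and (3). Let $\varepsilon$ be the least probability of error in guessing the hypothesis from all the evidence, and let $\varepsilon_j$ be the least probability of error using $X_j$ alone. Then

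$$\min_j\varepsilon_j\le(3+2\sqrt2)\,\varepsilon .$$

*Proof.* Take the item $X_j$ of Theorem 3. Put $g(z)=i$ if some pattern with $j$th entry $z$ establishes $H_i$. By the theorem, this is unambiguous. Define $g$ arbitrarily at other values. For every pattern $x$,

$$1-s_{g(x_j)}(x)\le\delta^{-1}\bigl(1-\max_is_i(x)\bigr). \tag{12}$$

Indeed, if $x$ establishes a hypothesis, then $g(x_j)$ is the maximizing index. If it does not, the right side is at least 1. Averaging (12) over $x$ proves the result, since $\delta^{-1}=3+2\sqrt2$. $\blacksquare$

The corollary also holds for real-valued items that are independent given each $\overline H_i$. Apply it to an increasing sequence of finite partitions generating the Borel sets. Independence is preserved, coarsening cannot lower $\varepsilon_j$, and the least error from all the coarsened items tends to $\varepsilon$ by martingale convergence.

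## DISCUSSION

For two hypotheses, (2) and (3) are the same assumption. For three or more, either one alone permits multiple updating, and the two have equally many parameters, but they differ greatly in what they allow us to learn. Under (2), repeated noisy observations can make the error arbitrarily small although each is nearly useless by itself. Under (3), a small error is possible only if one observation already gives a comparably small error. With twenty equally likely hypotheses, no collection of propositions satisfying (3) identifies the true one as often as 32 percent of the time.

Inequalities (7) and (12) concern only posterior probabilities and hold pattern by pattern. The conclusions of Theorems 1–3 and the corollary therefore extend to any distribution having the same posteriors as one that satisfies (1) and (3), however its evidence is distributed. They do not show that the classifiers of [5] and [6] perform badly, since a false model may rank hypotheses correctly. They do show that, with three or more classes, the complement independence model must be false whenever some classifier has less than one sixth the error of the best single item.

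Two constants remain undetermined. The best factor in the corollary lies between 2, by Example 2, and $3+2\sqrt2$. The threshold in Theorem 3 is the least that works for all $n>2$, but a smaller one may suffice for a given $n>3$.

Johnson preferred (2) to (3) because it is more plausible. Our results supply a further reason: even when (3) is exactly true, combining items of evidence can reduce the probability of error by no more than a fixed factor.

## REFERENCES

[1] R. O. Duda, P. E. Hart, and N. J. Nilsson, "Subjective Bayesian methods for rule-based inference systems," *AFIPS Conference Proceedings* 45 (1976), 1075–1082.

[2] E. P. D. Pednault, S. W. Zucker, and L. V. Muresan, "On the independence assumption underlying subjective Bayesian updating," *Artificial Intelligence* 16 (1981), 213–222.

[3] C. Glymour, "Independence assumptions and Bayesian updating," *Artificial Intelligence* 25 (1985), 95–99.

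[4] R. W. Johnson, "Independence and Bayesian updating methods," *Proceedings of the First Conference on Uncertainty in Artificial Intelligence* (1985).

[5] J. D. M. Rennie, L. Shih, J. Teevan, and D. R. Karger, "Tackling the poor assumptions of naive Bayes text classifiers," *Proceedings of the Twentieth International Conference on Machine Learning* (2003).

[6] K. Komiya, N. Sato, K. Fujimoto, and Y. Kotani, "Negation naive Bayes for categorization of product pages on the Web," *Proceedings of Recent Advances in Natural Language Processing* (2011), 586–591.

[7] "Conditional-independence structures of four binary variables," preprint, arXiv:2612.43101.

[8] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Advances in Applied Mathematics* 29 (2002), 427–437.

[9] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Transactions on Information Theory* 66 (2020), 1625–1657.
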